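\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\Dist}{\textnormal{Distance}}

\title{Identity Testing of Heat-Bath Markov Chains\\ from Logarithmically Short Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study identity testing from a single trajectory, under the distance of \citet{ddg}, for heat-bath chains. These reversible chains repeatedly resample the state from a target distribution conditioned on a small block. Examples are Glauber dynamics and Barker's algorithm with any proposal. The tester of \citet{fw} for reversible chains uses about $1/(\eps^4\bar\pi_\star)$ steps and needs the two stationary distributions to nearly coincide, so its guarantee does not cover a wrong target. We show that for a known update scheme and an arbitrary unknown target $\pi$, a trajectory of length $O(\eps^{-3}+\eps^{-1}\log(1/\pi_\star))$ suffices, and that this is optimal. From a stationary start the length does not depend on the state space at all. For blocks of size two we remove every assumption on the unknown stationary distribution, with a length polynomial in $\log(1/\bar\pi_\star)$ and $1/\eps$. The removal has a price: for a uniform reference on $d$ states, the worst-case length rises from $O(\log d)$ to at least $(\log d)^{2-o(1)}$. For the Metropolis rule, in contrast, $\Omega(\sqrt d/\eps)$ steps can be necessary.
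\end{abstract}

\section{INTRODUCTION}

In identity testing of Markov chains, a tester knows a reference chain $\bar P$ on $d$ states and observes one trajectory of an unknown chain $P$. It cannot choose the initial state or restart the chain. It has to decide whether $P=\bar P$ or whether $P$ is $\eps$-far from $\bar P$.

The reversible chains used in statistics and physics are mostly samplers. An update scheme is fixed, and the chain is then determined by a target distribution, which is its stationary distribution. The natural question is whether the target is the right one. The state space is typically exponentially large, so a useful answer must come from a trajectory that sees almost none of it. With independent samples from the target this is impossible, since $\Omega(\sqrt d)$ of them are needed \citep{pan}. We show that for heat-bath samplers it is possible, because of the dependence between consecutive observations.

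\section{RELATED WORK AND MOTIVATION}

Following \citet{kaz}, \citet{ddg} measured the discrepancy between two chains by $\Dist(P,\bar P)=1-\rho(\sqrt{P\circ\bar P})$. For symmetric chains they gave a tester that depends on the hitting time, and a lower bound of $\Omega(d/\eps)$. \citet{cb} removed the hitting time by partitioning the state space into well connected sets. \citet{fw} extended this method to reversible chains. Their trajectory length is $\tilde O(1/(\eps^4\bar\pi_\star))$, where $\bar\pi_\star\le 1/d$ is the least stationary probability of $\bar P$. They assume that the stationary distributions satisfy
\begin{equation}\label{eq:close}
\|\pi/\bar\pi-\mathbf 1\|_\infty\le\eps/2,
\end{equation}
and they ask whether this assumption can be removed. \citet{ww} gave a reduction to the symmetric case when $\pi=\bar\pi$, and \citet{bkw} studied estimation under the corresponding R\'enyi divergence rate.

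For samplers, \eqref{eq:close} excludes all the alternatives. Indeed, if two heat-bath chains with the same scheme satisfy it, then $P\ge\frac{1-\eps/2}{1+\eps/2}\bar P$ entry-wise, and so $\Dist(P,\bar P)\le\eps/2$.

Targets on large spaces have been tested with stronger forms of access. \citet{crs} may condition the target on pairs of states of their choice. \citet{bcsv} and \citet{ghko} use independent samples together with chosen single-coordinate resamplings, under structural assumptions on the reference such as approximate tensorization of entropy. \citet{gs} design tests for samplers that the tester can run itself. Passively observed Glauber dynamics has been used to learn graphical models of bounded degree \citep{bgs}. Here the observation is passive and both targets are arbitrary.

\section{MAIN CONTRIBUTION}

A heat-bath chain at state $x$ picks a random block of at most $k$ states containing $x$, and resamples its state inside the block according to the target (Definition~\ref{def:hb}). The rule for picking the block is the \emph{scheme}. Glauber dynamics with $k$ spin values is an example. The case $k=2$ is the algorithm of \citet{barker} with an arbitrary proposal, and we call such chains \emph{Barker chains}. Throughout, $P$ and $\bar P$ share a known scheme and have targets $\pi$ and $\bar\pi$. A tester \emph{succeeds} if it accepts when $P=\bar P$ and rejects when $\Dist(P,\bar P)\ge\eps$. The letter $C$ denotes absolute constants.

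\begin{theorem}\label{thm:warm}
Let $\bar P$ be a heat-bath chain with blocks of size at most $k$, let $\eps\in(0,1)$ and let $\delta\in(0,1/2)$. There is a tester which, for every target $\pi$ and every initial distribution $\mu$, succeeds with probability at least $1-\delta$ from
$$n\ \ge\ C\left(\frac{k^2\log(1/\delta)}{\eps^3}+\frac{\log\|\mu/\pi\|_{2,\pi}}{\eps}\right)$$
steps of $P$.
\end{theorem}

The second term vanishes for $\mu=\pi$, and it is always at most $\eps^{-1}\log(1/\pi_\star)$. Thus \eqref{eq:close} may be weakened to $\pi\ge e^{-\Lambda}\bar\pi$, and the cost of an arbitrary start is then $O((\Lambda+\log(1/\bar\pi_\star))/\eps)$. The next theorem dispenses with this assumption too. Its bound depends only on the reference.

\begin{theorem}\label{thm:cold}
Let $\bar P$ be a Barker chain, let $\eps\in(0,1)$ and let $\delta\in(0,1/2)$. There is a tester which, for every target $\pi$ and every initial state, succeeds with probability at least $1-\delta$ from
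$$n=\operatorname{poly}\big(\log(1/\bar\pi_\star),\,1/\eps\big)\cdot\log(1/\delta)$$
steps of $P$. The polynomial is universal.
\end{theorem}

\begin{theorem}\label{thm:lower}
Consider testers that succeed with probability at least $3/5$. In (i)--(iii), $\eps$ is smaller than an absolute constant and the tester is promised that $1/4\le\pi/\bar\pi\le4$.
\begin{enumerate}[(i)]
\item For every odd $d\ge3$, some Barker reference with $\bar\pi_\star=\Omega(\eps/d)$ requires $\Omega(\min\{\eps^{-3},\sqrt d/\eps\})$ steps, even from a state of stationary mass at least $1/2$.
\item For every $d\ge3$, some Barker reference with $\log(1/\bar\pi_\star)=\Theta(d)$ requires $\Omega(\eps^{-1}\log(1/\bar\pi_\star))$ steps.
\item If both chains use the Metropolis rule with a known proposal, then (i) holds with the bound $\Omega(\sqrt d/\eps)$.
\item Let $\eps=1/4$ and make no promise on $\pi$. For infinitely many $d$, some Barker reference with uniform target requires $(\log d)^{2-o(1)}$ steps.
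\end{enumerate}
\end{theorem}

\begin{remark}\label{rem}\leavevmode
\begin{enumerate}
\item The upper bounds involve no mixing time, no hitting time and no bound on the number of neighbours of a state. They replace $1/\bar\pi_\star$ by a power of its logarithm, although the alternatives form a family with $d-1$ free parameters.
\item The gain uses the common scheme. It is impossible for all reversible chains, by the lower bound of \citet{ddg}. By (iii) it is impossible even for Metropolis chains. So the Metropolis rule, which is the more efficient one for Monte Carlo estimation \citep{peskun}, can be exponentially harder to test.
\item By (i) and (ii), both terms of Theorem~\ref{thm:warm} are necessary for $k=2$ and constant $\delta$.
\item For uniform $\bar\pi$ and constant $\eps$, Theorem~\ref{thm:warm} gives $O(\log d)$ steps as soon as $\pi\ge d^{-O(1)}$. Hence (iv) shows that closeness of the stationary distributions cannot be dropped for free. We do not determine the exact price. Our proof of Theorem~\ref{thm:cold} gives large exponents, stated in \eqref{eq:explicit}.
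\item If all the conditional probabilities $\bar\pi_B(x)$ of the reference are at least $b$, the first term of Theorem~\ref{thm:warm} can be replaced by $k\log(1/\delta)/(b\eps^2)$.
\item The tester of Theorem~\ref{thm:warm} only evaluates reference conditionals around the visited states, and needs no normalizing constant. The tester of Theorem~\ref{thm:cold} has a preprocessing step that takes time polynomial in $d$.
\end{enumerate}
\end{remark}

Theorem~\ref{thm:lower} is proved in the appendices.

\section{PRELIMINARIES}

Let $d\ge2$, let $[d]=\{1,\dots,d\}$, and let $\Delta_d$ be the set of distributions on $[d]$, written as row vectors. A \emph{target} is an entry-wise positive $\pi\in\Delta_d$. We put $\pi_\star=\min_x\pi(x)$, $\nu(g)=\sum_x\nu(x)g(x)$ and $\|g\|_{2,\pi}^2=\pi(g^2)$.

\paragraph{Heat-bath chains.}

\begin{definition}\label{def:hb}
A \emph{scheme} is a family of subsets of $[d]$, called blocks, together with a distribution $K(x,\cdot)$ on blocks for each state $x$, such that $K(x,B)>0$ if and only if $x\in B$. Blocks have size at most $k$, two distinct states lie in at most one common block, and the blocks connect $[d]$. For $\nu\in\Delta_d$ let
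$$m_\nu(B)=\sum_x\nu(x)K(x,B),\qquad \nu_B(x)=\frac{\nu(x)K(x,B)}{m_\nu(B)}.$$
The \emph{heat-bath chain} with target $\pi$ is $P(x,y)=\sum_BK(x,B)\pi_B(y)$.
\end{definition}

This chain is irreducible and reversible with respect to $\pi$. We realize it by drawing $B_t\sim K(X_t,\cdot)$ and then $X_{t+1}\sim\pi_{B_t}$, and we let $\F_t=\sigma(X_0,B_0,\dots,B_{t-1},X_t)$. The tester observes only the states.

In Glauber dynamics, a block consists of the configurations that agree outside one site. Given a proposal kernel $\Gamma$ with symmetric support, Barker's algorithm is the scheme $K(x,\{x,y\})=\Gamma(x,y)$. It accepts a proposal $x\to y$ with probability $t/(1+t)$, where $t=\pi(y)\Gamma(y,x)/(\pi(x)\Gamma(x,y))$. The Metropolis rule accepts with probability $\min\{1,t\}$.

When $B$ and $\nu$ are understood, we write
$$p=\pi_B,\qquad \bar p=\bar\pi_B,\qquad q=\nu_B,\qquad \langle F\rangle=\sum_{B:\,m_\nu(B)>0}m_\nu(B)F(B).$$
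Sums without an index run over the states of $B$. Note that $\langle q\rangle=\nu$ and $\langle p\rangle=\nu P$.

\paragraph{Statistical distances.}
The squared Hellinger distance is $\Hel(p,q)=1-\sum\sqrt{pq}=\frac12\|\sqrt p-\sqrt q\|_2^2$. It is at most the total variation distance, and $2\Hel(q,p)\le\sum q\log(q/p)$. In $\Dist(P,\bar P)=1-\rho(\sqrt{P\circ\bar P})$, the product and the root are entry-wise and $\rho$ is the spectral radius.

\paragraph{Standard inequalities.}
We use Azuma's inequality and the following form of the inequality of \citet{freedman}. If a martingale starts at $0$, has increments bounded by $R$, final value $M$ and predictable variation $W$, then $\PP(|M|\ge s,\ W\le v)\le2\exp(-s^2/(2v+2Rs))$. We also use Cheeger's inequality \citep{sj}. If a reversible chain has spectral gap below $\phi^2/2$, then some nontrivial cut $(A,A^c)$ carries stationary flow at most $\phi\min\{\pi(A),\pi(A^c)\}$. Such a cut is found among the level sets of a second eigenvector.

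\section{COUNTING MOVES AND THE PROOF OF THEOREM \ref{thm:warm}}\label{sec:warm}

Under stationarity, $X_t$ and $X_{t+1}$ are two independent samples from $\pi_{B_t}$, given $B_t$. A step at which the chain stays put is therefore a collision, as in the uniformity test of \citet{gr}. Since
$$\sum\frac{p^2}{\bar p}=1+\sum\frac{(p-\bar p)^2}{\bar p},$$
every wrong target makes the chain move too rarely, once the moves are suitably weighted. We turn this into a statement about one trajectory of a chain that need not mix.

\subsection{The distance and the blocks}

As in \citet{fw}, reversibility lets us bound the distance by a Rayleigh quotient.

\begin{lemma}\label{lem:dist}
For every $\nu\in\Delta_d$ we have $\Dist(P,\bar P)\le\langle4\Hel(q,p)+5\Hel(p,\bar p)\rangle$. The same holds with $\Hel(q,\bar p)$ in place of $\Hel(q,p)$.
\end{lemma}

\begin{proof}
Let $s_B=\sqrt{p\bar p}$. By Cauchy--Schwarz, $\sqrt{P(x,y)\bar P(x,y)}\ge\sum_BK(x,B)s_B(y)$. Conjugating the matrix on the right by the diagonal matrix $(\pi\bar\pi)^{1/4}$ gives the symmetric matrix $\sum_B\sqrt{K(x,B)s_B(x)}\sqrt{K(y,B)s_B(y)}$. Its Rayleigh quotient at $\sqrt\nu$ yields
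$$\rho\big(\sqrt{P\circ\bar P}\big)\ge\Big\langle\big(\textstyle\sum\sqrt{qs_B}\big)^2\Big\rangle\ge\Big\langle2\textstyle\sum\sqrt{qs_B}-1\Big\rangle=1-\big\langle\Hel(p,\bar p)+\|\sqrt q-\sqrt{s_B}\|_2^2\big\rangle.$$
Each entry of $s_B$ lies between those of $p$ and $\bar p$. Hence $\|\sqrt q-\sqrt{s_B}\|_2^2\le4\Hel(q,p)+4\Hel(p,\bar p)$. The second claim follows by exchanging the two chains.
\end{proof}

The next lemma is a form of the usual operator bound for exponential moments (cf.\ \citealp{lezaud}).

\begin{lemma}\label{lem:fk}
Let $w_B(x)\ge0$ and $\lambda=\max_{\nu\in\Delta_d}\langle(\sum\sqrt{qp}\,w_B)^2\rangle$. Then
$$\E_\mu\prod_{t<n}w_{B_t}(X_t)\le\|\mu/\pi\|_{2,\pi}\,\lambda^{n/2}.$$
\end{lemma}

\begin{proof}
Let $T_w(B,x)=\sqrt{K(x,B)\pi_B(x)}\,w_B(x)$. Then
$$(T_w^{\top}T_1)(x,y)=\sqrt{\pi(x)/\pi(y)}\sum_BK(x,B)w_B(x)\pi_B(y),$$
so the expectation equals $(\mu/\sqrt\pi)(T_w^\top T_1)^n\sqrt\pi^{\top}$. A nonnegative matrix attains its operator norm at a nonnegative unit vector, which we may write as $\sqrt\nu$. Thus $\|T_w\|^2=\lambda$ and $\|T_1\|\le1$.
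\end{proof}

In this section we fix $\tau=\eps/(200k)$. For $x\in B$ let
$$u_B(x)=\min\Big\{2,\ \frac{p(x)-\bar p(x)}{\bar p(x)+\tau}\Big\}\in[-1,2].$$

\begin{lemma}\label{lem:signal}
If $\Dist(P,\bar P)\ge\eps$, then $\PP_\mu\big(\sum_{t<n}u_{B_t}(X_t)\le n\eps/200\big)\le\|\mu/\pi\|_{2,\pi}\,e^{-n\eps/4000}$.
\end{lemma}

\begin{proof}
Fix a block and write $u=u_B$, $z=p-\bar p$, $b=\bar p+\tau$ and $G=\sum zu$. Every term of $G$ is nonnegative. We claim that
\begin{equation}\label{eq:three}
\sum pu\ge G/2-2k\tau,\qquad\sum pu^2\le3G,\qquad\Hel(p,\bar p)\le G+k\tau/2.
\end{equation}
Call a state \emph{capped} if $z>2b$. Since $\sum z=0$, we have $\sum pu=G+\sum(bu-z)-\tau\sum u$. The term $bu-z$ vanishes at uncapped states and is at least $-zu/2$ at capped ones. This gives the first bound. At an uncapped state $p\le3b$, and at a capped one $p\le3z/2$. In both cases $pu^2\le3zu$, which gives the second. For the third, let $e=(\sqrt p-\sqrt{\bar p})^2$, so that $e\le|z|$ and $e\bar p\le z^2$. At a capped state, $e\le zu$. At an uncapped state with $e>\tau$, we have $eb\le2z^2$, that is, $e\le2zu$. So $e\le2zu+\tau$ everywhere, and \eqref{eq:three} follows.

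Let $w=\exp(-u/24)$. For any distribution $q$ on the block,
\begin{align*}
\sum\sqrt{qp}\,w&=1-\Hel(q,p)+\sum p(w-1)+\sum(\sqrt q-\sqrt p)\sqrt p\,(w-1)\\
&\le1-\tfrac12\Hel(q,p)+\sum p(w^2-w),
\end{align*}
because the last sum in the first line is at most $\frac12\Hel(q,p)+\sum p(w-1)^2$. For $|y|\le1/12$ we have $\exp(-2y)-\exp(-y)\le-y+2y^2$. So by \eqref{eq:three},
$$\sum p(w^2-w)\le-\frac G{96}+\frac{k\tau}{12}\le-\frac{\Hel(p,\bar p)}{96}+\frac{k\tau}{10}.$$
Therefore
$$0\le\sum\sqrt{qp}\,w\le1+\frac{\eps}{2000}-\frac{4\Hel(q,p)+5\Hel(p,\bar p)}{480}.$$
By Lemma~\ref{lem:dist}, the constant of Lemma~\ref{lem:fk} satisfies
$$\lambda\le\Big(1+\frac\eps{2000}\Big)\Big(1+\frac\eps{2000}-\frac\eps{480}\Big)\le\exp(-\eps/1000).$$
Markov's inequality bounds the probability by $\|\mu/\pi\|_{2,\pi}\exp(n\eps/4800-n\eps/2000)$.
\end{proof}

\subsection{The tester}

For distinct states $x,y$ in a block $B$, put $h(x,y)=1/(\bar\pi_B(x)+\tau)$. Put $h=0$ on all other pairs. Let $\bar h(x)=\sum_y\bar P(x,y)h(x,y)$, and compute
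$$M=\sum_{t<n}h(X_t,X_{t+1}),\qquad A=\sum_{t<n}\bar h(X_t).$$
The tester rejects if and only if $A>4kn$ or $M\le A-n\eps/600$.

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Let $A'=\sum_{t<n}\E[h(X_t,X_{t+1})\mid\F_t]$. The martingale $M-A'$ has increments bounded by $1/\tau$ and predictable variation at most $A'/\tau$. By Freedman's inequality, outside an event of probability $2\exp(-n\eps^2\tau/(Ck))$,
\begin{equation}\label{eq:freed}
A'\le4kn\quad\Longrightarrow\quad|M-A'|<n\eps/600.
\end{equation}

Suppose that $P=\bar P$. Then $A'=A$, so it suffices to bound $\PP(A>4kn)$. Take $w_B=1+\tau/(\bar p+\tau)\in[1,2]$ and $W=\prod_{t<n}w_{B_t}(X_t)$. We have $(\sum\sqrt{q\bar p}\,w_B)^2\le\sum\bar pw_B^2\le1+3k\tau$. So Lemma~\ref{lem:fk} gives $\E W\le\|\mu/\pi\|_{2,\pi}e^{3k\tau n/2}$. Also $1/w\le1-(w-1)/2$ on $[1,2]$, which gives $\E[1/w_{B_t}(X_t)\mid\F_t]\le e^{-\tau\bar h(X_t)/2}$ and hence $\E[e^{\tau A/2}/W]\le1$. By Cauchy--Schwarz, $\E e^{\tau A/4}\le(\E W)^{1/2}$. Therefore
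$$\PP(A>4kn)\le\|\mu/\pi\|_{2,\pi}^{1/2}\,e^{-n\eps/800}.$$

Suppose now that $\Dist(P,\bar P)\ge\eps$. Given $B_t$, the chain leaves $X_t$ with probability $1-\pi_{B_t}(X_t)$. Thus
$$A-A'=\sum_{t<n}\sum_{B\ni X_t}K(X_t,B)\frac{\pi_B(X_t)-\bar\pi_B(X_t)}{\bar\pi_B(X_t)+\tau}\ge\sum_{t<n}\E[u_{B_t}(X_t)\mid\F_t].$$
By Lemma~\ref{lem:signal} and Azuma's inequality, the right side is at least $n\eps/300$, except with probability $\|\mu/\pi\|_{2,\pi}e^{-n\eps/4000}+e^{-n\eps^2/C}$. If $A>4kn$, the tester rejects. Otherwise $A'\le4kn$, and \eqref{eq:freed} gives $M<A-n\eps/600$, so it rejects again.

For $n$ as in the theorem, the exceptional probabilities sum to at most $\delta$. If all $\bar\pi_B(x)\ge b$, then $h\le1/b$ and we may replace $\tau$ by $b$ in the application of Freedman's inequality. This proves Remark~\ref{rem}(5).
\end{proof}

\section{STATE SPACE PARTITIONING AND THE ANALYSIS OF CURRENTS}\label{sec:cold}

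If $\pi$ is unrestricted, the chain may climb towards its heavy states for a very long time while moving at exactly the right rate. Counting moves does not detect this. We add a second statistic, based on the following observation. Relative to the reference, the chain carries a current that always points towards larger values of $\pi/\bar\pi$. Inside a well connected set, such a current must have sources and sinks. At a source or a sink, the step into a state is correlated with the step out of it.

From now on $k=2$, and $\|\cdot\|$ stands for $\|\cdot\|_{2,\bar\pi}$. Fix
\begin{gather*}
\theta=\frac\eps{100},\qquad\phi=\frac{\theta^2}{2\log_2d},\qquad\gamma=\frac{\phi^2}2,\qquad\eta=\frac{\theta^6\gamma^3}{10^5},\\
\alpha=(\eta\bar\pi_\star)^3,\qquad L=\log\frac1{\alpha\bar\pi_\star},\qquad\tau=\frac\eta{400L}.
\end{gather*}
This redefines $\tau$. Since $\eta\le10^{-17}$, we have $2\le L\le1/\tau$ and $\alpha L\le10^{-7}\eta^2$.

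Blocks of size two are \emph{edges}. On the other blocks $p=\bar p=q$, so they contribute nothing below. For an edge $B=\{x,y\}$ let
$$J(x,y)=p(y)-\bar p(y)=-J(y,x),$$
so that $P(x,y)-\bar P(x,y)=K(x,B)J(x,y)$. For $s<1/2$, an edge is \emph{$s$-balanced} if $\bar p\ge s$ at both endpoints. Otherwise the endpoint with $\bar p<s$ is \emph{light}. Put $c(x,y)=\bar\pi(x)\bar P(x,y)$ on $\theta$-balanced edges, and $c=0$ on all other pairs. Then $c$ is symmetric and $\sum_yc(x,y)\le\bar\pi(x)$. For sets, $c(A,A')=\sum_{x\in A,y\in A'}c(x,y)$ and
$$\mathcal E_S(g)=\sum_{\{x,y\}\subseteq S}c(x,y)(g(x)-g(y))^2,\qquad\mathcal E=\mathcal E_{[d]}.$$

\subsection{The partition}

Partitions into well connected sets were brought to this problem by \citet{cb} and \citet{fw}. We need an ordered version of the recursive spectral partition of \citet{kvv}.

\begin{lemma}\label{lem:part}
One can compute in polynomial time a partition $S_1,S_2,\dots$ of $[d]$ into \emph{components} such that, for every $j$,
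\begin{enumerate}[(a)]
\item $c\big(S_j,\bigcup_{i>j}S_i\big)\le\theta^2\bar\pi(S_j)$;
\item $\mathcal E_{S_j}(g)\ge\gamma\min_{a\in\mathbb R}\|(g-a)1_{S_j}\|^2$ for every function $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be the set of states not yet assigned. For nonempty $R\subseteq T$ put
$$\Psi(R)=c(R,T\setminus R)/\bar\pi(R)+2\phi\log_2|R|.$$
Start from $R=T$, for which $\Psi(R)\le\theta^2$. If (b) fails for $R$, apply Cheeger's inequality to the chain on $R$ with off-diagonal entries $c(x,y)/\bar\pi(x)$. It splits $R$ into $A,A'$ with $c(A,A')\le\phi\min\{\bar\pi(A),\bar\pi(A')\}$. Say $|A|\le|R|/2$. Then
$$\bar\pi(A)\Psi(A)+\bar\pi(A')\Psi(A')\le\bar\pi(R)\Psi(R)+2c(A,A')-2\phi\bar\pi(A)\le\bar\pi(R)\Psi(R).$$
So one of the two sides has $\Psi\le\theta^2$, and we replace $R$ by it. Singletons satisfy (b), so this ends with a set that satisfies (a) and (b). It becomes the next component.
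\end{proof}

Call an edge \emph{inner} if it is $\theta$-balanced and lies within one component. The divergence of the current along inner edges is
$$D(y)=\sum_{z:\,\{y,z\}\text{ inner}}\bar P(y,z)J(y,z)\in[-1,1].$$

\begin{lemma}\label{lem:div}
For every component $S$,
$$\sum_{\{x,y\}\subseteq S}c(x,y)|J(x,y)|\le\frac{10}{\theta\gamma}\sqrt{\bar\pi(S)}\,\|D1_S\|.$$
\end{lemma}

\begin{proof}
Let $f=\log(\pi/\bar\pi)$, shifted so that $0$ is a median of $f$ under $\bar\pi$ restricted to $S$. Let $r$ be the truncation of $f$ to $[-1,1]$ on $S$, and let $r=0$ elsewhere. On an inner edge of $S$ with $t=f(y)-f(x)\ge0$,
$$J(x,y)=\frac{\bar p(x)\bar p(y)(e^t-1)}{\bar p(x)+\bar p(y)e^t},\qquad\text{so}\qquad\frac\theta5\min\{t,2\}\le\frac\theta2(1-e^{-t})\le J(x,y)\le\min\{1,t\}.$$
Since $0\le r(y)-r(x)\le\min\{t,2\}$, it follows that
\begin{equation}\label{eq:mono}
J(x,y)(r(y)-r(x))\ge\tfrac\theta5(r(y)-r(x))^2,\qquad|J(x,y)|\le|r(x)|+|r(y)|.
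\end{equation}
The mean and a median differ by at most one standard deviation, so Lemma~\ref{lem:part}(b) gives $\mathcal E_S(r)\ge\gamma\|r\|^2/2$. By \eqref{eq:mono} and the antisymmetry of $J$,
$$\frac{\theta\gamma}{10}\|r\|^2\le\sum_{\{x,y\}\subseteq S}c(x,y)J(x,y)(r(y)-r(x))=-\bar\pi(Dr)\le\|D1_S\|\,\|r\|.$$
By the second part of \eqref{eq:mono}, the sum in the lemma is at most $\bar\pi(|r|)\le\sqrt{\bar\pi(S)}\|r\|$.
\end{proof}

\subsection{Three statistics}

For a function $g(x,y)$ that vanishes off the edges, let $\tilde g(x,y)=g(x,y)-\sum_z\bar P(x,z)g(x,z)$. This has conditional mean zero under the reference. If $X_0\sim\nu$ and $X_1\sim P(X_0,\cdot)$, then
\begin{equation}\label{eq:mean}
\E_\nu\tilde g:=\E_\nu\tilde g(X_0,X_1)=\sum_{B=\{x,y\}}m_\nu(B)\big(q(x)g(x,y)-q(y)g(y,x)\big)J(x,y).
\end{equation}
We use the following functions of an edge $\{x,y\}$.
\begin{itemize}
\item $\sigma_s(x,y)$ is $0$ if the edge is $s$-balanced. Otherwise it is $1$ if $y$ is light and $-1$ if $x$ is light.
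\item $U(x,y)$ is $-1/\bar p(x)$ if the edge is $\tau$-balanced, and $L\sigma_\tau(x,y)$ otherwise.
\item $a(x,y)$ is $\bar p(y)$ if the edge is inner, and $0$ otherwise.
\end{itemize}
With $a^*(y)=\sum_x\bar P(y,x)a(x,y)$, define the two-step statistic
$$V(x,y,z)=\big(a^*(y)-a(x,y)\big)\,\tilde a(y,z)\in[-1,1].$$
Writing $\ell$ for the light endpoint, \eqref{eq:mean} gives
\begin{equation}\label{eq:sigma}
\E_\nu\tilde\sigma_s=\sum_{B\text{ not }s\text{-balanced}}m_\nu(B)\big(p(\ell)-\bar p(\ell)\big)\ge-s.
\end{equation}

For the rest of this section fix $\nu\in\Delta_d$ with $\nu\ge\alpha\bar\pi$, and set
$$\psi=\sqrt{\nu/\bar\pi},\qquad I=\langle\Hel(q,\bar p)\rangle,\qquad\xi=\|\nu P-\nu\|_1.$$
On every edge, $\bar\pi(x)\bar P(x,y)\psi(x)^2=m_\nu(B)q(x)\bar p(y)$. Moreover,
$$\Big(\sqrt{q(x)\bar p(y)}-\sqrt{q(y)\bar p(x)}\Big)^2=1-\Big(\sum\sqrt{q\bar p}\Big)^2\le2\Hel(q,\bar p).$$
Therefore
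\begin{equation}\label{eq:energy}
\mathcal E(\psi)\le2I.
\end{equation}

Counting moves no longer controls the difference between $p$ and $\bar p$. It does still control $I$, when $\nu$ is nearly invariant.

\begin{lemma}\label{lem:U}
$\E_\nu\tilde U\ge2I-2L\tau-L\xi$.
\end{lemma}

\begin{proof}
Let $F(B)=\sum p\log(q/\bar p)$. Inside a block, $\log(q/\bar p)$ and $g=\log(\nu/\bar\pi)$ differ by a constant, and $|g|\le L$. Hence
$$\langle F\rangle=\Big\langle\sum q\log(q/\bar p)\Big\rangle+(\nu P-\nu)(g)\ge2I-L\xi.$$
We compare $F(B)$ with the coefficient of $m_\nu(B)$ in \eqref{eq:mean}. On a $\tau$-balanced edge this coefficient is $\sum p\,(q/\bar p-1)\ge F(B)$. On any other edge it is $L(p(\ell)-\bar p(\ell))\ge Lp(\ell)-L\tau$. There $\log(q/\bar p)$ is at most $L$ at $\ell$, since $\alpha\le\nu/\bar\pi\le1/\bar\pi_\star$, and at most $-\log(1-\tau)\le2\tau$ at the other endpoint. So $F(B)\le Lp(\ell)+2\tau$, and the coefficient is at least $F(B)-2L\tau$.
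\end{proof}

\begin{lemma}\label{lem:V}
$\E_\nu V(X_0,X_1,X_2)\ge\frac12\nu(D^2)-12I-\xi$.
\end{lemma}

\begin{proof}
We have $\E[\tilde a(X_1,X_2)\mid X_0,X_1]=D(X_1)$. Thus
$$\E_\nu V=\sum_yD(y)\Big((\nu P)(y)a^*(y)-\sum_x\nu(x)P(x,y)a(x,y)\Big).$$
Replacing $\nu P$ by $\nu$ changes this by at most $\xi$. On an inner edge,
$$\nu(y)\bar P(y,x)a(x,y)=c(x,y)\psi(y)^2\bar p(y),\qquad\nu(x)P(x,y)a(x,y)=c(x,y)\psi(x)^2p(y).$$
Since $\bar p(y)-p(y)=J(y,x)$, the expression in parentheses becomes
$$\nu(y)D(y)+\sum_{x:\,\{x,y\}\text{ inner}}c(x,y)\,p(y)\big(\psi(y)^2-\psi(x)^2\big).$$
Let $t=|\psi(x)-\psi(y)|$. Then
$$|D(y)|\,|\psi(y)^2-\psi(x)^2|\le2|D(y)|\psi(y)t+t^2\le\tfrac12D(y)^2\psi(y)^2+3t^2.$$
Summing over ordered pairs with weights $c(x,y)$ gives at most $\frac12\nu(D^2)+6\mathcal E(\psi)$. Now apply \eqref{eq:energy}.
\end{proof}

\begin{lemma}\label{lem:far}
Let $Y=2I+\nu(D^2)$. If $\Dist(P,\bar P)\ge\eps$, then $Y+\frac\eta{2\theta}\E_\nu\tilde\sigma_\theta\ge\eta/2$.
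\end{lemma}

\begin{proof}
If $Y\ge\eta$, this follows from \eqref{eq:sigma}. So assume $Y<\eta$. On an edge $\Hel(p,\bar p)\le|J|$, and Lemma~\ref{lem:dist} gives
\begin{equation}\label{eq:start}
100\theta\le4I+5\langle|J|\rangle\le\theta+5\langle|J|\rangle.
\end{equation}
On an edge that is not $\theta$-balanced, $|J|\le p(\ell)-\bar p(\ell)+2\theta$. These edges contribute at most $\E_\nu\tilde\sigma_\theta+2\theta$ to $\langle|J|\rangle$.

Let $\hat\psi$ be equal, on each component, to the $\bar\pi$-average of $\psi$ there. Then $\|\hat\psi\|\le1$. By Lemma~\ref{lem:part}(b) and \eqref{eq:energy}, $\|\psi-\hat\psi\|^2\le Y/\gamma$. Write each $\theta$-balanced edge as $\{x,y\}$, where the component of $x$ comes no later than that of $y$. Then
$$\theta\,m_\nu(B)\le c(x,y)\big(\psi(x)^2+\psi(y)^2\big)\le c(x,y)\Big(6\hat\psi(x)^2+6(\psi-\hat\psi)(x)^2+2(\psi(x)-\psi(y))^2\Big).$$
Multiply by $|J|\le1$ and sum over these edges:
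$$\theta\sum_{B\ \theta\text{-balanced}}m_\nu(B)|J|\le6\sum_{\{x,y\}}c(x,y)\hat\psi(x)^2|J(x,y)|+\frac{8Y}\gamma.$$
In the sum on the right, the edges between components contribute at most $\theta^2\|\hat\psi\|^2\le\theta^2$, by Lemma~\ref{lem:part}(a). By Lemma~\ref{lem:div} and Cauchy--Schwarz over the components, the inner edges contribute at most
$$\frac{10}{\theta\gamma}\|\hat\psi\|\,\|\hat\psi D\|\le\frac{10}{\theta\gamma}\big(\|\psi D\|+\|\psi-\hat\psi\|\big)\le\frac{20\sqrt Y}{\theta\gamma^{3/2}}\le\frac{\theta^2}{10}.$$
Also $8Y/\gamma\le\theta^2/10$. So the $\theta$-balanced edges contribute at most $7\theta$ to $\langle|J|\rangle$. Now \eqref{eq:start} gives $100\theta\le46\theta+5\E_\nu\tilde\sigma_\theta$. Hence $\E_\nu\tilde\sigma_\theta\ge10\theta$, which proves the claim.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:cold}}

Define
$$Z(x,y,z)=13\,\tilde U(x,y)+\frac\eta{2\theta}\,\tilde\sigma_\theta(x,y)+2V(x,y,z),\qquad Z_t=Z(X_t,X_{t+1},X_{t+2}).$$
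The function $Z$ depends only on the scheme, $\bar\pi$ and $\eps$, and $|Z|\le30/\tau$. The tester observes $n+1$ steps and rejects if and only if $\sum_{t<n}Z_t>n\eta/6$.

First let $P=\bar P$. Then $\E[Z_t\mid\F_t]=0$, and $Z_t$ is $\F_{t+2}$-measurable. Apply Azuma's inequality to the even and to the odd times. With probability at least $1-\delta$,
\begin{equation}\label{eq:null}
\sum_{t<n}Z_t\le C\sqrt{n\log(1/\delta)}/\tau.
\end{equation}

Now let $\Dist(P,\bar P)\ge\eps$, and put $s(x)=\E_xZ_0$. For $\nu\ge\alpha\bar\pi$, Lemmas~\ref{lem:U}, \ref{lem:V} and \ref{lem:far} give
$$\nu(s)\ge Y+\frac\eta{2\theta}\E_\nu\tilde\sigma_\theta-26L\tau-(13L+2)\xi\ge0.43\,\eta-14L\xi.$$
For an arbitrary $\nu$, apply this to $(1-\alpha)\nu+\alpha\bar\pi$. The substitution changes $\nu(s)$ by at most $60\alpha/\tau$ and increases $\xi$ by at most $2\alpha$. Since $\alpha L\le10^{-7}\eta^2$, we obtain
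$$\nu(s)+14L\|\nu P-\nu\|_1\ge\eta/3\qquad\text{for every }\nu\in\Delta_d.$$
The left side is the maximum of $\nu(s+Pv-v)$ over functions $v$ with $\|v\|_\infty\le14L$. By the minimax theorem, one such $v$ satisfies $s+Pv-v\ge\eta/3$ at every state.

Let $W_t=Z_t+v(X_{t+1})-v(X_t)$. Then $\E[W_t\mid\F_t]\ge\eta/3$ and $|W_t|\le31/\tau$. The terms with $v$ telescope. So, again by Azuma's inequality for the even and odd times, with probability at least $1-\delta$ from any initial state,
\begin{equation}\label{eq:alt}
\sum_{t<n}Z_t\ge n\eta/3-28L-C\sqrt{n\log(1/\delta)}/\tau.
\end{equation}
By \eqref{eq:null} and \eqref{eq:alt}, the tester succeeds once $n\ge C\log(1/\delta)/(\tau\eta)^2$. Since $\eta=\Theta(\eps^{18}/\log^6d)$ and $d\le1/\bar\pi_\star$, it suffices to take
\begin{equation}\label{eq:explicit}
n=O\left(\frac{\log^{24}d}{\eps^{72}}\,\log^2\frac1{\eps\bar\pi_\star}\,\log\frac1\delta\right),
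\end{equation}
which has the required form.\qed

\section{THE DISTANCE AND THE TARGETS}

\citet{fw} showed that chains can be arbitrarily close while their stationary distributions stay far apart. For reversible chains this happens only when a spectral gap is small.

\begin{proposition}\label{prop:gap}
Let $P,\bar P$ be irreducible reversible chains with stationary distributions $\pi,\bar\pi$ and spectral gaps at least $g$. Then $\Dist(P,\bar P)\ge\frac g2\Hel(\pi,\bar\pi)$.
\end{proposition}

\begin{proof}
Let $S(x,y)=\sqrt{\pi(x)/\pi(y)}P(x,y)$, and define $\bar S$ likewise. The matrix $\sqrt{P\circ\bar P}$ is similar to $\sqrt{S\circ\bar S}$, which is entry-wise at most $(S+\bar S)/2$. In the semidefinite order, $S\preceq(1-g)\mathrm{Id}+g\sqrt\pi^\top\sqrt\pi$, and similarly for $\bar S$. The sum of the two rank-one projections has largest eigenvalue $2-\Hel(\pi,\bar\pi)$. Hence $\rho(\sqrt{P\circ\bar P})\le1-g\Hel(\pi,\bar\pi)/2$.
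\end{proof}

For rapidly mixing samplers, our testers therefore test the target itself. For example, let $\bar\pi$ be uniform on $\{0,1\}^N$, and consider all targets with $1/2\le\pi/\bar\pi\le3/2$ and $\Hel(\pi,\bar\pi)\ge1/100$. By comparison with the uniform case, their Glauber dynamics have spectral gap $\Omega(1/N)$. Theorem~\ref{thm:warm} and Remark~\ref{rem}(5) distinguish them from $\bar\pi$ with $O(N^2)$ updates from any start. With independent samples the same task requires $\Omega(2^{N/2})$ observations \citep{pan}.

\section{CONCLUSION}

A heat-bath chain can be tested long before it has explored its state space. Under a weak lower bound on the unknown stationary distribution, a weighted count of its moves is optimal. For Barker chains no assumption on that distribution is needed, at a polynomial cost that cannot be avoided entirely. Two questions remain open. The first is the exact power of $\log(1/\bar\pi_\star)$ in Theorem~\ref{thm:cold}. The second is whether that theorem holds for larger blocks, with a polynomial dependence on $k$.

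\appendix
\section*{Appendix}

Success with probability $3/5$ requires total variation distance at least $1/5$ between the law of the trajectory under $\bar P$ and its law under any mixture of alternatives. Notation is local to each appendix.

\section{PROOF OF THEOREM \ref{thm:lower} (i) AND (iii)}

We adapt the paired perturbations of \citet{pan}. The states are $0,1,\dots,N$, with $N=d-1$ even. For $y\ge1$, the proposal is $\Gamma(0,y)=1/N$ and $\Gamma(y,0)=\Gamma(y,y)=1/2$. Let $a=100\eps\le1/10$. Draw $s\in\{\pm1\}^N$ uniformly subject to $s_{2i}=-s_{2i-1}$, and put $a_y=a(1+s_y/2)$. For the reference, put $a_y=a$. Choose the targets by
$$\frac{\pi(y)}{\pi(0)}=\frac{2a_y}{N(1-a_y)}\quad\text{(Barker)},\qquad\frac{\pi(y)}{\pi(0)}=\frac{2a_y}N\quad\text{(Metropolis)}.$$
Then $\pi(0)\ge1/2$, $1/4\le\pi/\bar\pi\le4$ and $\bar\pi_\star=\Omega(\eps/d)$. Under both rules $P(0,y)=a_y/N$ and $P(0,0)=1-a$. The return probability $P(y,0)$ is $(1-a_y)/2$ for Barker and $1/2$ for Metropolis.

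\paragraph{Distance.}
Let $G=\sqrt{P\circ\bar P}$. Its row sums are at most $1$, and $G(y,0)\ge0.4$. Also $G(0,0)=1-a$ and $\sum_{y\ge1}G(0,y)=a(\sqrt{1/2}+\sqrt{3/2})/2\le0.966a$. So the vector with $v(0)=1$ and $v(y)=1.02$ for $y\ge1$ satisfies $Gv\le(1-a/100)v$. Hence $\Dist(P,\bar P)\ge\eps$.

\paragraph{Indistinguishability.}
Start at $0$. The holding times at $0$ have the same law under all the chains. They are independent of the excursions from $0$, which are iid pairs $(y,\zeta)$ of a state and a geometric holding time. With probability at least $19/20$, at most $j=\lfloor20an\rfloor$ excursions begin within $n$ steps. It therefore suffices to compare the laws of the first $j$ excursions.

The likelihood ratio of one excursion is $(1+s_y/2)\lambda_{s_y}(\zeta)$, where $\lambda_\pm$ are likelihood ratios of geometric laws. With norms taken in $L^2$ of the reference, $\|\lambda_\pm-1\|=O(a)$ for Barker, and $\lambda_\pm=1$ for Metropolis. Write the ratio as $1+e(\zeta)+s_yo(\zeta)$. Then $e$ has mean zero and $\|o\|=O(1)$. Moreover $\|e\|=O(a)$ for Barker, and $e=0$ for Metropolis. Let $s'$ be an independent copy of $s$. Since $\sum_ys_y=0$, the $\chi^2$ divergence of the mixture from the reference satisfies
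$$1+\chi^2=\E\Big(1+\|e\|^2+\|o\|^2\,\frac{s\cdot s'}N\Big)^j\le\exp\Big(j\|e\|^2+\frac{j^2\|o\|^4}N\Big).$$
A successful tester thus needs $j=\Omega(\min\{a^{-2},\sqrt N\})$ for Barker, and $j=\Omega(\sqrt N)$ for Metropolis. Since $n\ge j/(20a)$, both claims follow.\qed

\section{PROOF OF THEOREM \ref{thm:lower} (ii)}

On the path $0,\dots,d-1$, propose each neighbour with probability $a\le1/2$ and otherwise stay. Let $\bar\pi(x)\propto2^{-x}$. Obtain $\pi$ by doubling the weight of $0$ and normalizing. Then $\Hel(\pi,\bar\pi)=\Omega(1)$.

Take $a=1/2$ first. Under either target, a set that avoids $0$ has at most twice the mass of its least element $x$, and the chain moves from $x$ to $x-1$ with probability at least $1/4$. By Cheeger's inequality, both spectral gaps are $\Omega(1)$. The gaps are proportional to $a$, so Proposition~\ref{prop:gap} gives $\Dist(P,\bar P)\ge\eps$ for $a=C\eps$.

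The two chains differ only in rows $0$ and $1$. From state $d-1$, they reach these rows within $n$ steps with probability at most $2an/(d-2)$. Hence $n=\Omega(d/\eps)$.\qed

\section{PROOF OF THEOREM \ref{thm:lower} (iv)}

We construct a walk that always climbs, but whose steps look like those of the reference. The directions come from the next lemma, which realizes the parities by halfspaces using short integer vectors. Tensor powers of a small arrangement were used for this sign pattern by \citet{forster}. Selecting one term by a quadratic exponent is familiar from tensor degenerations \citep{strassen}.

\begin{lemma}\label{lem:sign}
Let $b\ge1$ and $N=2^{2b^2}$. There are $r\le2^b\sqrt N$ and vectors $z_u\in\mathbb Z^r$, $w_\kappa\in\mathbb R^r$, indexed by $u,\kappa\in\mathbb F_2^{2b^2}$, such that $\log_2\|z_u\|_\infty\le8b4^b$ and $(-1)^{\kappa\cdot u}\,w_\kappa^\top z_u>0$.
\end{lemma}

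\begin{proof}
First treat indices $u=(u',u'')$ and $\kappa=(\kappa',\kappa'')$ in $\mathbb F_2^b\times\mathbb F_2^b$. Identify $\mathbb F_2^b$ with $\{0,\dots,2^b-1\}$ through binary digits, and write $[i]$ for the element that corresponds to $i\bmod2^b$. For integers $0\le j<2^{b+1}$ put
$$z_u(j)=4^{2ju'}(-1)^{u''\cdot[j-u']},\qquad w_\kappa(j)=4^{2j\kappa''-j^2}(-1)^{\kappa'\cdot[j-\kappa'']}.$$
Let $j_0=u'+\kappa''$, added as integers. The $j$th term of $w_\kappa^\top z_u$ has absolute value $4^{j_0^2-(j-j_0)^2}$. Since $2\sum_{i\ge1}4^{-i^2}<1$, the term $j=j_0$ determines the sign, which is $(-1)^{u''\cdot\kappa''+\kappa'\cdot u'}$. Also $\log_2\|z_u\|_\infty\le8\cdot4^b$. Tensor products of $b$ such vectors have the stated properties.
\end{proof}

\paragraph{The reference.}
Let $h$ be the least integer with $(3/4)^{h-1}\le1/N$. A random \emph{level} $i\in[h]$ has the law $\PP(i\le j)=(3/4)^{h-j}$ for $j\in[h]$. Thus
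\begin{equation}\label{eq:level}
\PP(i=1)\le1/N,\qquad\PP(i=j\mid i\le j)=1/4\quad\text{for }j\ge2.
\end{equation}
Let $R=N\max_u\|z_u\|_\infty$. Consider tuples $x=(x_1,\dots,x_h)$ with $x_i\in\{-R,\dots,R\}^r$, added modulo $2R+1$. A proposal draws a level $i$, a uniform index $u$ and a uniform sign, and adds $\pm z_u$ to $x_i$. The state space consists of the tuples reachable from $0$, and $\bar\pi$ is uniform. The proposal is symmetric and always changes the state, so $\bar P$ accepts it with probability $1/2$ and $\bar P(x,x)=1/2$. As $b\to\infty$ we have $d\to\infty$ and
$$\log d\le hr\log(2R+1)\le2^{O(b)}\sqrt N=N^{1/2+o(1)}.$$
It therefore suffices to show that $n\le N/20$ steps are not enough.

\paragraph{The alternatives.}
For every $i\in[h]$ and every prefix $(x_1,\dots,x_{i-1})$, draw an independent uniform \emph{key} $\kappa(x_1,\dots,x_{i-1})\in\mathbb F_2^{2b^2}$. Put
$$F_i(x)=w_{\kappa(x_1,\dots,x_{i-1})}^\top x_i.$$
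Order the states lexicographically by $(F_1,\dots,F_h)$, breaking ties arbitrarily, and let $\pi(x)\propto M^{\operatorname{rank}(x)}$.

As $M\to\infty$, the Barker chain $P$ tends to the chain $P_\infty$ that accepts exactly the upward proposals. The matrix $\sqrt{P_\infty\circ\bar P}$ is triangular, with diagonal entries at most $1/\sqrt2<3/4$. There are finitely many choices of keys. So we can fix $M$ such that, for all of them, $\Dist(P,\bar P)\ge1/4$ and the first $N$ steps of $P$ and $P_\infty$ are within $1/100$ in total variation.

\paragraph{Indistinguishability.}
Start at $0$. During the first $N$ steps no addition wraps around. A proposal at level $i$ leaves $F_1,\dots,F_{i-1}$ unchanged and changes $F_i$ by $\pm w_\kappa^\top z_u$, where $\kappa$ is the key of the current prefix. By Lemma~\ref{lem:sign}, $P_\infty$ accepts it exactly when its sign is $(-1)^{\kappa\cdot u}$.

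Both chains can therefore be generated as follows. At each step, stay with probability $1/2$, and otherwise draw $(i,u)$ and add $\pm z_u$ to $x_i$. Under $\bar P$ the sign is uniform. Under $P_\infty$ it is $(-1)^{\kappa\cdot u}$. The \emph{schedule} of stays, levels and indices has the same law in both cases and is independent of the keys.

An \emph{epoch} of level $i$ is a maximal time interval with no move of a level below $i$. Epochs are determined by the schedule. Within an epoch the prefix $(x_1,\dots,x_{i-1})$ is constant. Under $P_\infty$, different epochs have different prefixes, because $(F_1,\dots,F_{i-1})$ is a function of the prefix and strictly increases at each move of a level below $i$. So every epoch uses a key that has not been used before.

Call a schedule \emph{good} if, for every $i$ and every epoch of level $i$, the indices of the level-$i$ moves in that epoch are linearly independent over $\mathbb F_2$. Fix a good schedule. Given the earlier signs, the current key is uniform subject to the linear equations imposed by the earlier level-$i$ moves of its epoch. The new index is outside the span of their indices, so the new sign is uniform. Hence, given a good schedule, the mixture of the chains $P_\infty$ has exactly the law of the reference.

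Consider a move of level $i\ge2$. By \eqref{eq:level}, it is preceded in its epoch by at least $j$ moves of level $i$ with probability at most $4^{-j}$. Its index therefore lies in the span of theirs with probability at most $\sum_{j\ge0}4^{-j}2^j/N=2/N$. A given step is a move of level $1$ with probability at most $1/N$. So the schedule fails to be good with probability at most $3n/N$.

For $n\le N/20$, the total variation distance between the reference and the mixture of the chains $P$ is at most $3/20+1/100<1/5$.\qed

\end{document}
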